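# A Short Proof of the Jin–Zhou Theorems on Portfolio Selection under Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin and Zhou studied a continuous-time market with deterministic interest and volatility rates, in which the unobserved appreciation rates range over a closed convex set. They showed that the smallest risk premium is the worst case, both for expected utility and for the Sharpe ratio. We give short proofs of both theorems under their hypotheses, making explicit the usual conventions that risk premia are square integrable along paths and that portfolios obey the budget constraint. Once the candidate portfolios are written down, the utility theorem takes one chain of inequalities and the Sharpe ratio theorem takes two. No change of measure, dynamic programming or prior solution of a portfolio problem is used.

KEYWORDS: Portfolio selection, ambiguity, saddle point, expected utility, Sharpe ratio, least squares.

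## 1 Introduction

Expected stock returns are hard to estimate, and optimal portfolios depend heavily on them. A common response is to specify a set of plausible returns and to rank portfolios by their worst performance over that set.

For expected utility, Gundel [3] developed a duality theory for such problems. Schied [11] reduced them to classical problems whenever a least favourable measure exists, and applied this to uncertain drift. Bernard et al. [1] extended the reduction to other preferences by stochastic dominance. For the Sharpe ratio, Kim and Boyd [8] proved a minimax theorem in one period.

Jin and Zhou [6] treated both criteria in continuous time, with portfolios based on prices alone. Their two main results, Theorems 3.1 and 4.1, state that the minimal risk premium and the classical portfolio built for it form a saddle point. The second is the harder one, because the Sharpe ratio is neither monotone nor concave in wealth. Their proof solves a mean–variance problem for every random risk premium and optimizes the resulting bound. It then estimates the candidate portfolio through a change of measure, a lemma of Neyman–Pearson type and the monotonicity of an auxiliary function.

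The closest later work that we know is Pham, Wei and Zhou [9]. They maximize the worst-case mean less a multiple of the variance, for bounded ambiguity sets that may also involve correlations. Where their assumptions hold, their result yields the optimal Sharpe ratio too. They use a weak martingale optimality principle, a quadratic ansatz in wealth and its mean, and a system of differential equations. A completion of squares, their (3.15), then reduces the worst-case estimate to a second moment bound.

In this paper we prove both theorems of [6] directly. The main observation is that the Sharpe ratio of a gain $y$ with positive mean is a decreasing function of $\min_{a>0}\mathbb E(1-ay)^2$. To bound this minimum from above, one value of $a$ suffices, and for that value the candidate's residual $1-ay$ is positive and pathwise largest under the minimal risk premium. To bound it from below, the Cauchy–Schwarz inequality suffices. These two estimates replace all the steps listed above. For expected utility the saving is more modest: we dispense with the auxiliary problem, the Girsanov argument and the solutions for random risk premia used in [6].

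The ingredients are known. The pathwise comparison appears in the proof of Proposition 3.2 of [6], and is a coupling form of the dominance used in [1, 11]. The least squares description of the Sharpe ratio is in Černý [2, (2.5)–(2.6)], and quadratic targets were used for dynamic mean–variance problems by Zhou and Li [12]. The Cauchy–Schwarz estimate is the bound of Hansen and Jagannathan [4]. The second moment bound is the kind used in [9]. Our contribution is the short route through them, and everything needed beyond textbook facts is proved here.

Section 2 describes the market and proves the comparison. Section 3 treats expected utility and Section 4 the Sharpe ratio; these two sections are independent. Section 5 concludes.

## 2 Market Setting

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. The interest rate $r$, the $m\times m$ volatility matrix $\sigma$ and the set $\mathcal B(t)\subset\mathbb R^m$ of possible excess returns are deterministic and measurable in $t$.

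**Assumption 2.1**

(i) $\int_0^T(|r|+|\sigma|^2)\,dt<\infty$, and $\sigma\sigma^\top\ge\delta I_m$ for some $\delta>0$.

(ii) Each $\mathcal B(t)$ is nonempty, closed and convex, and $0\notin\mathcal B(t)$ for a.e. $t$.

A *scenario* is a measurable adapted process $\theta$ with $\sigma(t)\theta(t)\in\mathcal B(t)$ for all $t$ and $\int_0^T|\theta|^2dt<\infty$ a.s. The last condition is implicit in [6], where $\int\theta^\top dW$ is used for every scenario. The set $\Theta$ of scenarios contains the true risk premium, so it is nonempty. In scenario $\theta$ the stock prices satisfy

$$dS_i=S_i\Big(r\,dt+\sum_j\sigma_{ij}\,dW^j_\theta\Big),\qquad W_\theta(t)=W(t)+\int_0^t\theta\,ds .$$

Let $\theta^*(t)$ be the point of least norm in $\sigma(t)^{-1}\mathcal B(t)$. This is a deterministic scenario, and it is nonzero a.e. We write

$$R(t)=\int_0^t r\,ds,\qquad v(t)=\int_0^t|\theta^*|^2ds,\qquad c=e^{v(T)}\in(1,\infty),$$

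$$L_\theta(t)=\int_0^t\theta^{*\top}dW_\theta,\qquad Z_\theta=e^{v(T)/2-L_\theta(T)},\qquad Z=Z_{\theta^*}.$$

The process $L_\theta$ can be read from prices without knowing $\theta$. Indeed, $Y=\int\sigma\,dW_\theta$ is the vector of log-prices less a known function of time, and $L_\theta=\int\psi^\top dY$ with the deterministic integrand $\psi=(\sigma^\top)^{-1}\theta^*$. Take step functions $\psi_n$ with $\sum_n\|\sigma^\top(\psi_n-\psi)\|_{L^2}<\infty$. The finite sums $\int\psi_n^\top dY$ then converge a.s. to $L_\theta$ in every scenario.

A *portfolio* $\pi$ is a nonanticipating rule that assigns to the price history the amounts held in the stocks, with $\int_0^T|\sigma^\top\pi|^2dt<\infty$ a.s. in every scenario. Its wealth $x^\pi_\theta$ in scenario $\theta$ is given by

$$d\big(e^{-R}x^\pi_\theta\big)=e^{-R}\pi^\top\sigma\,dW_\theta,\qquad x^\pi_\theta(0)=x_0>0. \tag{1}$$

We call $\pi$ *admissible*, and write $\pi\in\Pi$, if $Zx^\pi_{\theta^*}(T)$ is integrable and

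$$\mathbb E\big[Zx^\pi_{\theta^*}(T)\big]\le x_0e^{R(T)}. \tag{2}$$

Some such restriction is needed to exclude doubling strategies [7, Section 1.2]. It is not displayed in [6], but the classical solutions quoted there presuppose it. Condition (2) covers both customary conventions. The process $\mathbb E[Z|\mathcal F_t]\,e^{-R(t)}x^\pi_{\theta^*}(t)$ is a local martingale, so (2) holds if wealth is bounded below (by Fatou's lemma) or if $\mathbb E\int_0^T|\sigma^\top\pi|^2dt<\infty$ (by Doob's inequality).

We call $(\theta^*,\pi^*)$ a *saddle point* of a criterion $F$, which the investor maximizes, if $F(\theta^*,\pi)\le F(\theta^*,\pi^*)\le F(\theta,\pi^*)$ for all $\theta$ and $\pi$. In that case

$$F(\theta^*,\pi^*)=\inf_\theta F(\theta,\pi^*)\le\sup_\pi\inf_\theta F\le\inf_\theta\sup_\pi F\le\sup_\pi F(\theta^*,\pi)=F(\theta^*,\pi^*). \tag{3}$$

So equality holds throughout, and the outer extrema are attained at $\pi^*$ and $\theta^*$. For a criterion that the investor minimizes, apply this to $-F$. A saddle point remains one in every smaller class of portfolios containing $\pi^*$.

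Both proofs rest on the following lemma.

**Lemma 2.1** *For every $\theta\in\Theta$ we have $\theta^{*\top}\theta\ge|\theta^*|^2$ and $L_\theta\ge L_{\theta^*}$. Moreover,*

$$0<Z_\theta\le Z\ \text{ a.s.},\qquad \mathbb EZ=1,\qquad \mathbb EZ^2=c. \tag{4}$$

*Proof:* By convexity, $|\theta^*+\varepsilon(\theta-\theta^*)|^2\ge|\theta^*|^2$ for $0<\varepsilon<1$. Letting $\varepsilon\downarrow0$ gives $\theta^{*\top}(\theta-\theta^*)\ge0$. Hence $L_\theta-L_{\theta^*}=\int\theta^{*\top}(\theta-\theta^*)\,ds\ge0$. Finally, $L_{\theta^*}(T)$ is normal with mean and variance $v(T)$, which gives the two moments. *Q.E.D.*

## 3 Expected Utility under Ambiguity

### 3.1 Model Formulation

Let $u:(0,\infty)\to\mathbb R$ be differentiable, strictly increasing and strictly concave, with $u'(0+)=\infty$ and $u'(\infty)=0$. Put $I=(u')^{-1}$. Set $u(0)=u(0+)$ and $u(x)=-\infty$ for $x<0$. The problem is

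$$\text{Maximize }\ \inf_{\theta\in\Theta}J(\theta,\pi)\ \text{ over }\pi\in\Pi,\qquad J(\theta,\pi)=\mathbb E\,u\big(x^\pi_\theta(T)\big), \tag{5}$$

where $J=-\infty$ if the negative part is not integrable.

**Assumption 3.1** *There are $C,p>0$ such that $I(z)\le C(1+z^{-p})$ for all $z>0$.*

This follows from Assumption 3.1 of [6], which, following [5], requires one of these conditions:

(i) $\liminf_{x\to\infty}\big(-xu''(x)/u'(x)\big)>0$;

(ii) $\limsup_{x\to\infty}u'(kx)/u'(x)<1$ for some $k>1$;

(iii) $\limsup_{z\to0}I(az)/I(z)<\infty$ for some $a\in(0,1)$.

Under (i), $x^\varepsilon u'(x)$ is eventually nonincreasing for some $\varepsilon>0$, which gives (ii). Under (ii), $u'(kx)\le au'(x)$ for some $a\in(0,1)$ and all large $x$. Substituting $x=I(z)$ gives $I(az)\le kI(z)$ for small $z$, which is (iii). Under (iii), iteration gives $I(a^nz_0)\le K^nI(z_0)$ for some $z_0>0$ and $K>1$. As $I$ decreases, Assumption 3.1 follows with $p=\log K/\log(1/a)$.

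### 3.2 Optimal Robust Portfolios

We first write down the candidate. Since $Z$ is lognormal, the map $\lambda\mapsto\mathbb E[ZI(\lambda Z)]$ is finite and continuous, and it decreases from $\infty$ to $0$. Fix $\lambda>0$ with

$$\mathbb E[ZI(\lambda Z)]=x_0e^{R(T)}. \tag{6}$$

With $N$ standard normal, define

$$G(\ell)=e^{-R(T)}I\big(\lambda e^{v(T)/2-\ell}\big),\qquad h(s,\ell)=\mathbb E\,G(\ell+\sqrt s\,N).$$

The function $G$ is positive, continuous, increasing and of at most exponential growth. Hence $h$ is continuous for $s\ge0$ and smooth for $s>0$, with $h_s=\frac12h_{\ell\ell}$ and $h_\ell\ge0$. For $t<T$ we have $v(t)<v(T)$, and we set

$$\pi^*(t)=e^{R(t)}\,h_\ell\big(v(T)-v(t),L_\theta(t)\big)\,(\sigma(t)^\top)^{-1}\theta^*(t). \tag{7}$$

This rule uses prices only, since $L_\theta$ does. The next lemma is the usual delta hedging computation.

**Lemma 3.1** *The rule $\pi^*$ is admissible. In every scenario its wealth is positive and $x^{\pi^*}_\theta(T)=I(\lambda Z_\theta)$.*

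*Proof:* Let $H(t)=h(v(T)-v(t),L_\theta(t))$. This process is positive and continuous on $[0,T]$, and $H(T)=e^{-R(T)}I(\lambda Z_\theta)$. Multiplying the normal density with mean and variance $v(T)$ by $e^{v(T)/2-\ell}$ centres it. So $H(0)=\mathbb E[ZG(L_{\theta^*}(T))]=x_0$ by (6). On $[0,T)$, Itô's formula gives

$$dH=h_\ell\,\theta^{*\top}dW+h_\ell\,\theta^{*\top}\theta\,dt=e^{-R}\pi^{*\top}\sigma\,dW_\theta .$$

The drift is nonnegative, so the local martingale part is at most $H-x_0$, and is therefore bounded above along a.e. path. A continuous local martingale is a.s. unbounded above on the event that its quadratic variation diverges [10, Proposition V.1.8]. Hence $\int_0^T|\sigma^\top\pi^*|^2dt<\infty$ a.s., and $x^{\pi^*}_\theta=e^RH$ on $[0,T]$. By (6), equality holds in (2). *Q.E.D.*

**Theorem 3.1** (Jin and Zhou) *Under Assumptions 2.1 and 3.1:*

(i) *$(\theta^*,\pi^*)$ is a saddle point of $J$ on $\Theta\times\Pi$, and*

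$$\max_{\pi\in\Pi}\inf_{\theta\in\Theta}J(\theta,\pi)=\min_{\theta\in\Theta}\sup_{\pi\in\Pi}J(\theta,\pi)=J(\theta^*,\pi^*).$$

(ii) *$\pi^*$ solves Problem (5).*

*Proof:* Let $\pi\in\Pi$ and $\theta\in\Theta$. Put $X=x^\pi_{\theta^*}(T)$ and $\xi=I(\lambda Z)$, so that $u'(\xi)=\lambda Z$. By concavity, $u(1)-\lambda Z\le u(\xi)\le u(1)+u'(1)\xi$, so $u(\xi)$ is integrable. Concavity and (4) give

$$u(X)-\lambda Z(X-\xi)\ \le\ u(\xi)\ \le\ u\big(I(\lambda Z_\theta)\big)\qquad\text{a.s.}$$

By (2) and (6), $\mathbb E[Z(X-\xi)]\le0$. Taking expectations yields $J(\theta^*,\pi)\le J(\theta^*,\pi^*)\le J(\theta,\pi^*)$, and (3) gives the rest. *Q.E.D.*

**Remark 3.1** Portfolio (7) is the one in [6, (9)]. In the notation used there, $\lambda^*=\lambda e^{R(T)}$ and $\rho^*_\theta(t)=e^{v(t)/2-R(t)-L_\theta(t)}$, and the solution of the Black–Scholes equation [6, (8)] is

$$(t,z)\mapsto e^{R(t)}h\big(v(T)-v(t),\ v(t)/2-R(t)-\log z\big).$$

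## 4 The Sharpe Ratio under Ambiguity

### 4.1 Model Formulation

Let $y^\pi_\theta=e^{-R}x^\pi_\theta-x_0$ be the discounted gain. Since $\mathbb EZ=1$, condition (2) reads

$$\mathbb E\big[Zy^\pi_{\theta^*}(T)\big]\le0. \tag{8}$$

Let $\Pi_+$ consist of the $\pi\in\Pi$ with $\inf_\theta\mathbb E\,y^\pi_\theta(T)>0$. For these portfolios define

$$f(\theta,\pi)=\frac{\operatorname{Var}\big(y^\pi_\theta(T)\big)}{\big(\mathbb E\,y^\pi_\theta(T)\big)^2},$$

with $f=\infty$ if the gain is not square integrable. The Sharpe ratio of terminal wealth is $f^{-1/2}$. Maximizing its worst value is therefore the problem

$$\text{Minimize }\ \sup_{\theta\in\Theta}f(\theta,\pi)\ \text{ over }\pi\in\Pi_+. \tag{9}$$

This is Problem (17) of [6], without their normalization $x_0=1$, $r=0$, $\sigma=I_m$.

### 4.2 Efficient Robust Portfolios

Fix $\gamma>0$. In this section $\pi^*$ denotes the feedback rule

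$$\pi^*(t)=e^{R(t)}\big(\gamma-y(t)\big)(\sigma(t)^\top)^{-1}\theta^*(t), \tag{10}$$

where $y$ is its own discounted gain. By (1), $d(\gamma-y)=-(\gamma-y)\,dL_\theta$. Hence $\gamma-y=\gamma e^{-L_\theta-v/2}$, which is observable, and

$$y^{\pi^*}_\theta(T)=\gamma\,(1-Z_\theta/c). \tag{11}$$

By (4), this gain is square integrable, its mean is at least $\gamma(1-1/c)>0$, and equality holds in (8). Thus $\pi^*\in\Pi_+$. The inequality $L_\theta\ge L_{\theta^*}$ also shows that $\mathbb E\int_0^T|\sigma^\top\pi^*|^2dt$ is bounded uniformly in $\theta$, so $\pi^*$ is admissible under the square integrability convention as well.

**Theorem 4.1** (Jin and Zhou) *Under Assumption 2.1, for every $\gamma>0$:*

(i) *$f(\theta,\pi^*)\le f(\theta^*,\pi^*)\le f(\theta^*,\pi)$ for all $\theta\in\Theta$ and $\pi\in\Pi_+$, and*

$$\min_{\pi\in\Pi_+}\sup_{\theta\in\Theta}f(\theta,\pi)=\max_{\theta\in\Theta}\inf_{\pi\in\Pi_+}f(\theta,\pi)=f(\theta^*,\pi^*)=\frac1{c-1}.$$

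(ii) *$\pi^*$ solves Problem (9), and its worst Sharpe ratio is $\sqrt{c-1}$.*

*Proof:* For a square integrable gain $y$ with positive mean, minimizing a quadratic in $a$ gives

$$\min_{a>0}\mathbb E(1-ay)^2=1-\frac{(\mathbb Ey)^2}{\mathbb Ey^2}=\frac{f}{1+f}. \tag{12}$$

We compare this quantity with $1/c$.

For $y=y^{\pi^*}_\theta(T)$, take $a=1/\gamma$. By (11) and (4),

$$\mathbb E(1-y/\gamma)^2=\frac{\mathbb EZ_\theta^2}{c^2}\le\frac{\mathbb EZ^2}{c^2}=\frac1c .$$

Hence $f(\theta,\pi^*)\le1/(c-1)$.

For $y=y^\pi_{\theta^*}(T)$ square integrable and any $a>0$, (8) and the Cauchy–Schwarz inequality give

$$1\le\mathbb E[Z(1-ay)]\le\sqrt{c\,\mathbb E(1-ay)^2}.$$

Hence $f(\theta^*,\pi)\ge1/(c-1)$, which is trivial if $y$ is not square integrable.

Both bounds apply to $(\theta^*,\pi^*)$, so $f(\theta^*,\pi^*)=1/(c-1)$. Now apply (3) to $-f$. *Q.E.D.*

**Remark 4.1** A larger gain can have a smaller Sharpe ratio, so pathwise dominance alone does not prove the theorem. What matters is that the gain (11) also stays below $\gamma$. In that range, a larger gain has a smaller quadratic shortfall from $\gamma$.

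**Remark 4.2** The two proofs also identify all worst cases against $\pi^*$. In either model, $\theta$ attains the saddle value exactly when $Z_\theta=Z$ a.s., that is, when $\theta^{*\top}(\theta-\theta^*)=0$ a.e. This need not force $\theta=\theta^*$. For example, if $\sigma=I_2$ and $\mathcal B(t)=\{1\}\times[-1,1]$, every scenario is a worst case. The equality clauses of Proposition 3.2 and Lemma 4.3 in [6] should be read in this way. The two theorems are unaffected.

## 5 Concluding Remarks

In both models, the inequality $0<Z_\theta\le Z$ controls the candidate portfolio in every scenario, and the budget constraint in the single scenario $\theta^*$ controls every competitor. No optimization is carried out in any other scenario. This is why the sets $\mathcal B(t)$ may be unbounded and no Novikov condition is needed. The bounds on competitors do not use observability, so they also hold for an investor who sees $W$ and obeys (2).

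The argument does use that $\theta^*$ is deterministic, for then the integrand in $L_\theta$ is the same in all scenarios. We make no claim for random interest rates, volatilities or ambiguity sets.
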